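# The Price of Bounded Noise in Learning Sparse Additive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study uniform recovery of a sparse additive model, a sum of $k$ univariate $C^s$ functions on $[0,1]^d$, from $n$ point queries with arbitrary errors of size at most $\kappa$. Each component can be learned to accuracy $O(\kappa)$, but we show that their sum is much harder to learn. When $\kappa^2\le k\log n$ and $n$ exceeds a fixed polynomial in $k$, $1/\kappa$ and $\log d$, we determine the minimax error up to constants depending only on $s$. The lower bound holds for adaptive randomized algorithms, and a linear program on random points attains it. If in addition $\kappa\ge(\log n)^{s+1}/k^s$, the error has order $k(\kappa^2/(k\log n))^{s/(2s+1)}$. This is $k$ times the nonparametric regression rate for $k\log n$ observations. When the active variables are known, we also find the exact leading constant in two asymptotic regimes. In one of them, $k$ is fixed, $\kappa\to0$, and $n\sim\kappa^{-\alpha/s}$ for a non-integer $\alpha\in(1,k)$. The minimax error is then $(2k/\lfloor\alpha\rfloor-1+o(1))\kappa$.

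## 1 Introduction

Smoothness alone does not allow a function of many variables to be learned from few evaluations. A standard remedy is the *sparse additive model* (SPAM)

$$f(\mathbf x)=\phi_0+\sum_{l\in S}\phi_l(x_l),\qquad S\subseteq\{1,\dots,d\},\quad |S|\le k, \tag{1.1}$$

where $\phi_0$ is a constant and the set $S$ is unknown. Tyagi, Krause and Gärtner [1] showed that well chosen queries recover $S$ and approximate each $\phi_l$ uniformly. Their query count is polynomial in $k$, whereas methods for general functions of $k$ variables [2] need exponentially many queries. They also treated arbitrary noise bounded by $\kappa$. For $\kappa=O(1/k)$, their Theorem 3 gives an error of order $\sqrt{k\kappa}$ per component. They left lower bounds open.

This paper determines how accurately one can learn under bounded noise. The components turn out to be the easy part: once $S$ is known, sampling along the axes gives each of them to accuracy $O(\kappa)$. To predict with $f$ or to maximize it, however, one must control the sum, and the $k$ errors may all have the same sign at some point. Adding them gives $O(k\kappa)$, while exhaustive sampling gives $\kappa$. We find the trade-off between these extremes. One consequence is that sampling sets of size exponential in $k$ are necessary if the noise is to be amplified by only a constant factor.

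**Related work.** The approach of [1] was extended to interactions in [3]. Tyagi and Vybíral [4] avoid numerical differentiation and identify the active sets under sufficiently small bounded noise. For random noise, minimax $L^2$ rates for SPAMs are given in [5].

The closest results on noise amplification concern linear functions on $\{0,1\}^k$. Chierichetti et al. [6] showed that with polynomially many queries the best error is $\kappa\sqrt k$, up to a logarithmic factor. Feige et al. [7] attained $O(\kappa\sqrt k)$ with $O(k)$ queries. Similar square-root losses hold for misspecified linear models with worst-case features [8, 9], and sparse versions are studied in [10].

For an arbitrary function space of dimension $D$, amplification $O(\sqrt D)$ is achievable with $O(D)$ samples [11], while constant amplification can require exponentially many [12]. For known $S$ and piecewise polynomials on $m$ cells, the former result gives error $O(\sqrt{km}\,(\kappa+km^{-s}))$. At $\kappa=1$ this is at best $k^{1/2+1/(2s)}$. We show that for polynomial budgets the correct power is $k^{1/2+1/(4s+2)}$, strictly between this bound and the linear case.

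The exponent $s/(2s+1)$ in our results is Stone's regression exponent [13]. One of our exact constants comes from the optimal recovery problem behind the sup-norm risk bounds of Korostelev [14] and Donoho [15]. In those works the noise is random. Here it is adversarial, and the averaging takes place across the $k$ coordinates.

**Our contributions.** We prove three results.

1. We give a lower bound on the uniform error of every adaptive randomized algorithm, for $\kappa^2\le k\log n$. A linear program matches it up to constants once $n$ exceeds a fixed polynomial in $k$, $1/\kappa$ and $\log d$. The same program learns each component to accuracy $O(\kappa)$ (Theorem 1).

2. For known $S$, we find the exact constant in the regression-type rate. This holds in a limit with many components and a superpolynomial budget (Theorem 2).

3. For known $S$, fixed $k$ and $\kappa\to0$, we show that the optimal amplification is a step function of the budget, and we compute the height of each step. This result also covers interactions of any fixed order (Theorem 3).

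## 2 Problem statement

Throughout, $s\ge1$ is an integer, $1\le k\le d$ and $n\ge3$. Logarithms are natural, and $\|\cdot\|$ is the supremum norm over the domain of a function. Unless stated otherwise, $c,C,C_0,C_1$ are positive constants depending only on $s$. We work with the following assumptions.

1. Each component belongs to
$$W=\Big\{\phi\in C^s[0,1]:\ \textstyle\int_0^1\phi=0,\ \ \|\phi^{(j)}\|\le1\text{ for }j=1,\dots,s\Big\}.$$
The class of all functions (1.1) with $\phi_0\in\mathbb R$ and $\phi_l\in W$ is denoted by $\mathcal F$.

2. A query at $\mathbf x\in[0,1]^d$ returns any $y$ with $|y-f(\mathbf x)|\le\kappa$, where $\kappa>0$.

3. The algorithm knows $s,k,d,\kappa$. It may be adaptive and randomized, and its output $\widehat f$ may be any function.

The minimax error $\mathcal E(n,\kappa)$ is the infimum of all $\varepsilon$ for which some algorithm with $n$ queries achieves $\|\widehat f-f\|\le\varepsilon$ with probability at least $2/3$, for every $f\in\mathcal F$ and every admissible noise. We call $\mathcal E(n,\kappa)/\kappa$ the *amplification*. The case of known $S$ is the case $d=k$. In our upper bounds the noise may depend on all the query points. In our lower bounds it is a fixed function of the queried point.

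Up to rescaling, the model of [1] has $s=5$ and $\phi_0=0$. It also requires each $|\phi_l'|$ to be bounded below on an interval, so that $S$ can be detected. We do not need this requirement, and Section 4 shows that imposing it does not remove the difficulty.

The following quantities describe the answer:

$$L=\log n,\qquad h=\Big(\frac{\kappa^2}{kL}\Big)^{\frac1{2s+1}},\qquad z=\sqrt{\frac{L}{kh}},\qquad \Delta=\frac{\kappa}{L}\log(1+z),\qquad R=\kappa+k\Delta. \tag{2.1}$$

Direct substitution gives

$$z=\frac{Lh^s}{\kappa},\qquad z^{2s+1}=\frac{L^{s+1}}{k^s\kappa},\qquad \frac{h^s}{1+z}\le\Delta\le h^s. \tag{2.2}$$

The last relation uses $z/(1+z)\le\log(1+z)\le z$.

## 3 The sampling scheme and algorithm

A query near a coordinate axis tests one component at a time. To detect many small errors of the same sign, we vary all coordinates independently.

Let $m=\lceil\Delta^{-1/s}\rceil$ and $N=m^s$, and consider the grid $T=\{(j-\frac12)/N: j=1,\dots,N\}$. Divide $[0,1]$ into $m$ equal cells. Let $V$ be the space of functions on $T$ that agree on each cell with a polynomial of degree less than $s$. Smoothness enters through the polyhedron

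$$\mathcal C=\Big\{u\in\mathbb R^T:\ \sum_{x\in T}u(x)=0,\ \ \min_{v\in V}\|u-v\|\le\Delta\Big\}.$$

Given data $(\mathbf x_i,y_i)$, we solve the linear program

$$(Q)\qquad \min_{u_0\in\mathbb R,\ u_1,\dots,u_d\in\mathcal C}\ \sum_{l=1}^d\|u_l\|\quad\text{s.t.}\quad \Big|u_0+\sum_{l=1}^d u_l(x_{i,l})-y_i\Big|\le\kappa,\quad i=1,\dots,n.$$

Like the univariate program of [1], it confines the fit to a tube around the data. Here the tube constrains all components jointly.

**Algorithm 1** Learning a SPAM under bounded noise

1. Draw $\mathbf x_1,\dots,\mathbf x_n$ independently and uniformly from $T^d$, and query them.
2. Compute a solution $(\widehat u_0,\dots,\widehat u_d)$ of $(Q)$.
3. Let $\widehat\phi_l(x)$ be the value of $\widehat u_l$ at a grid point nearest to $x$.
4. Output $\widehat f(\mathbf x)=\widehat u_0+\sum_l\widehat\phi_l(x_l)$.

Our first theorem shows that this algorithm has optimal error. The proofs of all results are in the supplementary material.

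**Theorem 1.** *Suppose that $\kappa^2\le k\log n$.*

*(a) We have $\mathcal E(n,\kappa)\ge cR$, even if $S$ is known.*

*(b) Suppose also that $n\ge C_1(k+k/\kappa)^9\log^2(2d)$. With probability at least $1-n^{-1/8}$, simultaneously for all $f\in\mathcal F$ and all admissible noise, Algorithm 1 satisfies*
$$\|\widehat f-f\|\le CR,\qquad \max_{1\le l\le d}\|\widehat\phi_l-\phi_l\|\le66\kappa,$$
*where $\phi_l=0$ for $l\notin S$. In this range, therefore,*

$$\mathcal E(n,\kappa)\asymp\kappa+\frac{k\kappa}{\log n}\,\log\left(1+\Big(\frac{(\log n)^{s+1}}{k^s\kappa}\Big)^{\frac1{2s+1}}\right). \tag{3.1}$$

In the range of part (b), the size of $(Q)$ is polynomial in $n$ and $d$. We have not optimized the exponent $9$.

The formula changes character at $z=1$. If $\kappa\ge(\log n)^{s+1}/k^s$, then $z\le1$ and $\kappa=zkh^{s+1}\le kh^s$. So (3.1) becomes

$$\mathcal E(n,\kappa)\asymp k\Big(\frac{\kappa^2}{k\log n}\Big)^{\frac s{2s+1}}. \tag{3.2}$$

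The table lists some consequences for large $k$, when $n$ satisfies (b) and is at most a fixed power of $k+k/\kappa$.

| Noise level | Order of the optimal amplification |
|---|---|
| $\kappa=1$ | $k^{(s+1)/(2s+1)}(\log k)^{-s/(2s+1)}$ |
| $\kappa\asymp1/k$ and $s=5$, the threshold in [1] | $k^{7/11}(\log k)^{-5/11}$ |
| $\kappa\le k^{-2s}$ | $k$ |

For small noise and polynomial budgets, adding the $k$ componentwise errors is thus optimal up to a constant. The next statement shows the cost of doing much better.

**Corollary 1.** *Let $\kappa\le1$, $A\ge1$ and $k/\kappa\ge(CA)^{2s+2}$. If $\mathcal E(n,\kappa)\le A\kappa$, then $n\ge(k/\kappa)^{ck/A}$.*

For comparison, a full grid of $\lceil k/\kappa\rceil^k$ points gives error $2\kappa$ for *any* function of $k$ variables that is $1$-Lipschitz in each variable. At constant amplification, additivity saves only a constant factor in the exponent.

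## 4 Analyzing the algorithm and the lower bound

The upper bound has two steps. We first show that an additive function that is rarely large has small components. We then show that a function that is small on the sample is rarely large. The lower bound reverses this reasoning.

**A Remez-type inequality.** In the next two lemmas, $\mathbf X$ is uniform on $T^d$, and $g(\mathbf x)=\psi_0+\sum_{l=1}^d\psi_l(x_l)$ is an additive function on $T^d$.

**Lemma 1.** *Let $p=1/(40s^2m)$, $\lambda\ge1$ and $\Delta\le2\kappa$. Suppose that $\psi_1,\dots,\psi_d\in2\mathcal C$ and*
$$4\,\mathbb P(|g(\mathbf X)|>4\kappa)\le e^{-2\lambda}<p.$$
*Then $\|\psi_l\|\le64\kappa$ for all $l\ge1$. Moreover, every set $S$ of $k$ coordinates satisfies*

$$\sum_{l\in S}\|\psi_l\|\le32k\Delta+1088\,\kappa\left[1+\frac k\lambda\log\Big(1+2\sqrt{\frac{\lambda}{kp}}\Big)\right]. \tag{4.1}$$

The components may have very different heights, and we know only one tail probability of their sum. The proof turns that single probability into an exponential moment bound, using the stopping argument of Hoffmann-Jørgensen [16]. Convexity then reduces the problem to components of equal height.

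**From the sample to the whole grid.** The second step is a standard empirical process estimate, used as in the small-ball method [17].

**Lemma 2.** *Fix $\nu>0$. With probability at least $1-n^{-1/8}$, every $g$ with $|\psi_0|+\sum_{l\ge1}\|\psi_l\|\le\nu$ and $\max_i|g(\mathbf x_i)|\le2\kappa$ satisfies*
$$\mathbb P(|g(\mathbf X)|>4\kappa)\le\frac\nu\kappa\sqrt{2(N+\log d)}\;n^{-3/8}.$$

**Hiding a function in the noise.** All our lower bounds use the following principle, versions of which appear in [6, 8, 9]. It holds for any function class.

**Lemma 3.** *Let $G$ be a random function such that $\pm G$ always belong to the class and $\|G\|\ge\varepsilon$. If $\mathbb P(|G(\mathbf x)|>\kappa)\le1/(4n)$ for every $\mathbf x$, then the minimax error is at least $\varepsilon$.*

We give each coordinate a narrow bump at a random location. A query meets few of the bumps, so the noise can conceal them. At one unknown point, all $k$ bumps add up.

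The bumps used for Theorem 1 have mean zero. We may also replace $\pm G$ by $f_0\pm G/4$, where $f_0=\frac12\sum_{l\le k}(x_l-\frac12)$, and let the oracle answer $f_0(\mathbf x)$ whenever this is admissible. The lower bound $ck\Delta$ then holds with $\phi_0=0$ and with $\phi_l'\ge1/4$ everywhere for each $l\in S$. In particular, it holds under the assumptions of [1].

## 5 Exact impact of the noise when the active set is known

In this section $d=k$. This is the problem that remains after $S$ has been identified, for example by the methods of [1, 4] under their assumptions. We do not claim that the estimators here are computationally efficient.

**Many components.** Define
$$\Gamma_s=\sup\big\{b(0):\ b\in C^s(\mathbb R)\text{ compactly supported},\ \|b\|_{L^2}\le1,\ \|b^{(s)}\|\le1\big\}.$$
For example, $\Gamma_1=(3/2)^{1/3}$, which is approached by smoothing a triangular bump. This extremal problem also governs sup-norm estimation in Gaussian noise [14, 15].

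**Theorem 2.** *Let $d=k$. Along any sequence of parameters $(n,k,\kappa)$ with $h\to0$, $\log k=o(\log n)$ and $\log n=o(kh)$,*

$$\mathcal E(n,\kappa)=(\Gamma_s+o(1))\;k\Big(\frac{\kappa^2}{2k\log n}\Big)^{\frac s{2s+1}}. \tag{5.1}$$

The conditions hold, for instance, when $\kappa$ is fixed, $k\to\infty$ and $\log n\sim\log^2k$. The formula has a simple interpretation. A sum of $k$ randomly shifted components, each of $L^2$ norm $\sigma$, reaches about $\sigma\sqrt{2k\log n}$ on $n$ points. Setting this equal to $\kappa$ gives the largest $L^2$ perturbation that can be hidden in each component.

**Small noise.** Here we also allow interactions. Let $\mathcal F_r$ consist of all $f\in C^s([0,1]^k)$ that are sums of functions of at most $r$ variables each and satisfy $\|\partial_l^jf\|\le1$ for all $l$ and $1\le j\le s$. Thus $\mathcal F_1=\mathcal F$. Write $\mathcal E_r$ for the minimax error over $\mathcal F_r$, and set
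$$\Lambda_r(k,t)=\max\big\{P(k):\ P\text{ a polynomial},\ \deg P\le r,\ \ |P(j)|\le1\text{ for }j=0,\dots,t\big\}.$$

**Theorem 3.** *Fix integers $1\le r\le t\le k$, and let $\kappa\to0$. Suppose that $n\kappa^{t/s}\to\infty$. If $t<k$, suppose also that $n\kappa^{(t+1)/s}\to0$. Then*

$$\frac{\mathcal E_r(n,\kappa)}{\kappa}\longrightarrow\Lambda_r(k,t). \tag{5.2}$$

*A deterministic non-adaptive algorithm attains this limit. For additive models, $\Lambda_1(k,t)=2k/t-1$.*

Between consecutive powers of $\kappa^{-1/s}$, extra queries give no first-order gain, even if they are adaptive. For pairwise interactions and even $t$, interpolation at $0,t/2,t$ gives $\Lambda_2(k,t)=2(2k/t-1)^2-1$. The proof uses Minsky–Papert symmetrization [18]. A related extremal problem arises in approximate inclusion–exclusion [19].

## 6 Conclusion

Under bounded noise, learning every component of a SPAM to the noise level is much cheaper than learning its sum to that level. Above a polynomial query budget, and for $\kappa^2\le k\log n$, we determined the optimal error for the sum up to constants. For known $S$ we found the exact constants in two limits.

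Two questions remain open. Algorithm 1 uses more queries than the method of [1], and below the threshold of Theorem 1(b) we have no matching upper bound that is uniform in the parameters. We also do not know the exact constants when $S$ cannot be identified.

---

# Supplementary Material

Section A collects standard tools. Sections B and C prove the three lemmas. Sections D, E and F prove the three theorems.

## A Some general results

**Proposition 1.** *If $\psi$ is $C^s$ on an interval of length at least $1$, then*
$$\max_{0\le j\le s}\|\psi^{(j)}\|\le C\big(\|\psi\|_{L^2}+\|\psi^{(s)}\|\big). \tag{A.1}$$
*If $\psi\in C^s[0,1]$ and $0<\ell\le1$, then*
$$\|\psi'\|\le C\big(\ell^{-1}\|\psi\|+\ell^{s-1}\|\psi^{(s)}\|\big). \tag{A.2}$$

*Proof.* On a unit subinterval, write $\psi$ as a Taylor polynomial of degree less than $s$ plus a remainder. The remainder and its first $s$ derivatives are bounded by $\|\psi^{(s)}\|$. Equivalence of norms on these polynomials gives (A.1). Rescaling subintervals of length $\ell$ to unit length gives (A.2). ∎

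In particular, $\Gamma_s$ is finite.

**Proposition 2.** *Let $P$ have degree less than $s$. Suppose that the maximum $M$ of $|P|$ over the points $(j-\frac12)/q$, $1\le j\le q$, is attained with $P=M$. Then $P\ge3M/4$ on at least $q/(16s^2)$ of these points.*

*Proof.* For $q\le16s^2$ the maximizer suffices. Otherwise, Markov's inequality $\|P'\|\le2s^2\|P\|$ on $[0,1]$ gives $\|P\|\le M+s^2\|P\|/q$. Hence $\|P\|\le2M$ and $\|P'\|\le4s^2M$. Every point within distance $1/(16s^2)$ of the maximizer has $P\ge3M/4$, and there are at least $\lfloor q/(16s^2)\rfloor+1$ such grid points. ∎

The next bound is a version of the inequality in [16].

**Proposition 3.** *Let $Z=\sum_{l=1}^dZ_l$, where the $Z_l$ are independent and symmetric. Let $u>0$ and $\pi=2\,\mathbb P(|Z|>u)$. Then $\mathbb P(|Z_l|>u)\le\pi$ for each $l$. If all $|Z_l|\le B$, then $\mathbb P(|Z|>j(u+B))\le\pi^j$ for every integer $j\ge1$.*

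*Proof.* Lévy's inequality states that, in any fixed ordering of the summands, some partial sum exceeds $u$ in absolute value with probability at most $\pi$. Placing $Z_l$ first proves the first claim.

For the second, read the summands in order, and close a block as soon as its sum exceeds $u$ in absolute value. Given where the previous block closed, the remaining summands retain their joint law. Lévy's inequality, with these summands placed first, shows that another block closes with probability at most $\pi$. A closed block contributes at most $u+B$ to $|Z|$, and the unfinished block at most $u$. So $|Z|>j(u+B)$ requires at least $j$ closed blocks. ∎

Finally, we recall the central algorithm of optimal recovery [20].

**Proposition 4.** *Let $\mathcal H$ be a convex class with $\mathcal H=-\mathcal H$, and fix query points $\mathbf x_1,\dots,\mathbf x_n$. Some estimator has, for every $f\in\mathcal H$ and all admissible noise, uniform error at most*
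$$\sup\{\|g\|:\ g\in\mathcal H,\ \max_i|g(\mathbf x_i)|\le\kappa\}.$$

*Proof.* At each point, output the midpoint of the range of values taken by the functions in $\mathcal H$ consistent with the data. If $f_1,f_2$ are consistent, then $g=(f_1-f_2)/2$ belongs to $\mathcal H$ and satisfies $|g(\mathbf x_i)|\le\kappa$. ∎

## B Proof of Lemma 1

Let $\mathbf X'$ be an independent copy of $\mathbf X$. Put
$$M_l=\|\psi_l\|,\qquad Z_l=\psi_l(X_l)-\psi_l(X_l'),\qquad Z=\sum_{l=1}^d Z_l=g(\mathbf X)-g(\mathbf X').$$
The $Z_l$ are independent and symmetric. By hypothesis,
$$2\,\mathbb P(|Z|>8\kappa)\le e^{-2\lambda}<p. \tag{B.1}$$

**A single component.** We claim that
$$M_l\ge32\Delta\quad\Longrightarrow\quad\mathbb P(|Z_l|\ge M_l/4)\ge p. \tag{B.2}$$
Choose $v\in V$ with $\|\psi_l-v\|\le2\Delta\le M_l/16$. After changing signs if necessary, $\max v=\|v\|\ge15M_l/16$. Apply Proposition 2 in the cell containing the maximizer. On a fraction at least $1/(16s^2m)$ of $T$, it gives
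$$\psi_l\ge\Big(\frac34\cdot\frac{15}{16}-\frac1{16}\Big)M_l\ge\frac{M_l}2.$$
Since $\psi_l\ge-M_l$ and $\psi_l$ has mean zero, we also have $\mathbb P(\psi_l(X_l')\le M_l/4)\ge1/5$. Thus $\mathbb P(Z_l\ge M_l/4)\ge p/2$, and symmetry gives (B.2).

If $M_l>64\kappa\ge32\Delta$, then (B.2) gives $\mathbb P(|Z_l|>8\kappa)\ge p$. This contradicts (B.1) and Proposition 3. So $M_l\le64\kappa$ and $|Z_l|\le128\kappa$ for every $l$.

**An exponential moment.** Let $\tau=136\kappa$. Proposition 3 gives $\mathbb P(|Z|>j\tau)\le e^{-2\lambda j}$. As $\lambda\ge1$,
$$\mathbb E\,e^{\lambda Z/\tau}\le\sum_{j\ge0}e^{\lambda(j+1)}e^{-2\lambda j}=\frac{e^\lambda}{1-e^{-\lambda}}\le e^{2\lambda}. \tag{B.3}$$

**Comparing the heights.** For $l\in S$, set $u_l=\lambda M_l/(4\tau)$ if $M_l\ge32\Delta$, and $u_l=0$ otherwise. Let $\bar u$ be the average of these $k$ numbers. The function $u\mapsto\log(1+p(\cosh u-1))$ is convex, being a log moment generating function. By symmetry, (B.2) and Jensen's inequality,
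$$\mathbb E\,e^{\lambda Z/\tau}=\prod_{l=1}^d\mathbb E\cosh(\lambda Z_l/\tau)\ge\prod_{l\in S}\big(1+p(\cosh u_l-1)\big)\ge\big(1+p(\cosh\bar u-1)\big)^k.$$
Together with (B.3), this yields
$$\frac p2\big(e^{\bar u/2}-1\big)^2\le p(\cosh\bar u-1)\le e^{2\lambda/k}-1\le\frac{2\lambda}k\,e^{2\lambda/k}.$$
Hence $e^{\bar u/2}\le e^{\lambda/k}\big(1+2\sqrt{\lambda/(kp)}\big)$. Take logarithms and substitute into
$$\sum_{l\in S}M_l\le32k\Delta+\frac{4\tau k\bar u}{\lambda}.$$
Since $8\tau=1088\kappa$, this gives (4.1). ∎

## C Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Let $\mathcal G$ be the set of additive functions with $|\psi_0|+\sum_{l\ge1}\|\psi_l\|\le\nu$. It is contained in $\nu$ times the convex hull of the at most $d2^N$ functions $\mathbf x\mapsto\omega(x_l)$, where $\omega\in\{-1,1\}^T$. Let $\ell(v)=\max(|v|-2\kappa,0)$, which is $1$-Lipschitz, and put
$$D=\sup_{g\in\mathcal G}\Big(\mathbb E\,\ell(g(\mathbf X))-\frac1n\sum_i\ell(g(\mathbf x_i))\Big).$$
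Taking $g=0$ shows that $D\ge0$.

Let $\sigma_i$ be independent random signs. Symmetrization, contraction and Massart's finite class bound [21, Chapter 26] give, in that order,
$$\mathbb ED\le\frac2n\,\mathbb E\sup_{g\in\mathcal G}\sum_i\sigma_i\ell(g(\mathbf x_i))\le\frac2n\,\mathbb E\sup_{g\in\mathcal G}\sum_i\sigma_ig(\mathbf x_i)\le2\nu\sqrt{\frac{2\log(d2^N)}n}.$$
By Markov's inequality, $D\le2\nu\sqrt{2(N+\log d)}\,n^{-3/8}$ with probability at least $1-n^{-1/8}$. If $|g(\mathbf x_i)|\le2\kappa$ for all $i$, the empirical loss of $g$ vanishes. Then $2\kappa\,\mathbb P(|g(\mathbf X)|>4\kappa)\le D$, as required. ∎

*Proof of Lemma 3.* Choose $f=G$ or $f=-G$ with equal probability. The oracle answers $0$ if $|f(\mathbf x)|\le\kappa$, and $f(\mathbf x)$ otherwise.

Fix the random bits of the algorithm, and let $\mathbf x_1,\dots,\mathbf x_n$ be its queries when all answers are zero. These points do not depend on $G$. With probability at least $3/4$, all of them satisfy $|G(\mathbf x_i)|\le\kappa$. On this event the algorithm returns the same function for $G$ and $-G$, so its error is at least $\varepsilon$ for one of them.

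Averaging over the random bits, the error is at least $\varepsilon$ with probability at least $3/8>1/3$. The same is therefore true for some fixed $f$. ∎

## D Proof of Theorem 1

The assumption $\kappa^2\le kL$ means that $h\le1$. By (2.2), also $\Delta\le1$.

### D.1 The lower bound

Lemma 3 with $G\equiv\kappa$ gives $\mathcal E(n,\kappa)\ge\kappa$. It remains to prove $\mathcal E(n,\kappa)\ge ck\Delta$.

Fix a nonzero odd function $b\in C^\infty(\mathbb R)$, supported in $[-\frac12,\frac12]$, with $\|b^{(j)}\|\le1$ for $0\le j\le s$. Let $w=\Delta^{1/s}/8\le h/8$. Let $\psi$ be the $1$-periodic function equal to $w^sb(x/w)$ on $[-\frac12,\frac12]$. For independent uniform $a_l\in[0,1]$, define
$$G(\mathbf x)=\sum_{l=1}^k\psi(x_l-a_l). \tag{D.1}$$
Every shift of $\pm\psi$ belongs to $W$. Also $\|G\|=kw^s\|b\|=8^{-s}\|b\|\,k\Delta$.

For fixed $\mathbf x$, the summands are independent and symmetric. Each is bounded by $w^s$ and is nonzero with probability at most $w$. For any $u>0$, Chernoff's bound gives
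$$\mathbb P(|G(\mathbf x)|>\kappa)\le2\exp\big(-u\kappa/w^s+kw(\cosh u-1)\big).$$
Choose $u=\log(1+z)$. Then $u\kappa/w^s=8^sL\ge8L$, while
$$kw(\cosh u-1)=\frac{kwz^2}{2(1+z)}\le khz^2=L.$$
The probability is at most $2n^{-7}\le1/(4n)$, and Lemma 3 proves (a).

### D.2 The upper bound

**The parameters.** Put $U=k+k/\kappa$. Taking $C_1$ large ensures that $U\le n^{1/9}$ and that $n$ exceeds any prescribed constant.

Since $z\le L/\kappa\le nL$, we have $1+z\le n^2$. Hence
$$\Delta\le2\kappa,\qquad R\le3k\kappa. \tag{D.2}$$
As $kL/\kappa^2\ge1$, we have $h^{-s}\le\sqrt{kL}/\kappa$. By (2.2), $1/\Delta\le h^{-s}+L/\kappa\le2UL$. Since $m\le2\Delta^{-1/s}$, it follows that
$$m\le N\le2^{s+1}UL. \tag{D.3}$$
Set $\lambda=L/16$. For large $C_1$, we have $\lambda\ge1$, and (D.3) gives $e^{-2\lambda}=n^{-1/8}<p$.

Next we simplify (4.1). By (2.2), $mh\le2(1+z)^{1/s}\le2(1+z)$. Therefore
$$\frac\lambda{kp}=\frac52\,s^2z^2\,mh\le5s^2z^2(1+z).$$
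Bernoulli's inequality now gives
$$\log\Big(1+2\sqrt{\frac\lambda{kp}}\Big)\le\log\big(1+5s(z+z^2)\big)\le10s\log(1+z).$$
So the right side of (4.1) is at most $C_0R$, where $C_0\ge1$ does not depend on $C_1$.

Apply Lemma 2 with $\nu=10C_0R$. By (D.2) and (D.3),
$$\frac{4\nu}\kappa\sqrt{2(N+\log d)}\le C\big(U^{3/2}\sqrt L+U\sqrt{\log d}\big)\le C\big(n^{1/6}\sqrt L+(n/C_1)^{1/4}\big)\le n^{1/4}$$
for large $C_1$. On the event of Lemma 2, every function covered by that lemma thus satisfies
$$4\,\mathbb P(|g(\mathbf X)|>4\kappa)\le n^{-1/8}=e^{-2\lambda}. \tag{D.4}$$
This event depends only on the query points. We assume from now on that it occurs.

**The linear program.** Enlarge $S$ with zero components so that $|S|=k$. Let $u_l^*$ be the restriction of $\phi_l$ to $T$, minus its mean over $T$. Absorb these means and $\phi_0$ into $u_0^*$. Taylor's theorem on each cell shows that $u_l^*$ is within $m^{-s}\le\Delta$ of $V$. So $u^*$ is feasible for $(Q)$.

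Let $\psi_l=\widehat u_l-u_l^*$ for $0\le l\le d$. Put $g=\psi_0+\sum_{l\ge1}\psi_l$ and $M=\sum_{l\in S}\|\psi_l\|$. Then $\psi_l\in2\mathcal C$ for $l\ge1$, and $|g(\mathbf x_i)|\le2\kappa$ for all $i$. Optimality of $\widehat u$ gives
$$\sum_{l\notin S}\|\psi_l\|=\sum_{l\notin S}\|\widehat u_l\|\le\sum_{l\in S}\big(\|u_l^*\|-\|\widehat u_l\|\big)\le M,$$
where the sums run over $l\ge1$. Evaluating $g$ at $\mathbf x_1$ shows that $|\psi_0|\le2\kappa+2M$. Hence
$$|\psi_0|+\sum_{l\ge1}\|\psi_l\|\le2\kappa+4M. \tag{D.5}$$

Let $\theta=\min(1,2C_0R/M)$, with $\theta=1$ if $M=0$. By (D.5), the function $\theta g$ is covered by Lemma 2, so it satisfies (D.4). Its components still lie in $2\mathcal C$. Lemma 1 gives $\theta M\le C_0R$, which forces $\theta=1$. We conclude that $M\le C_0R$ and that $\|\psi_l\|\le64\kappa$ for all $l\ge1$.

**Leaving the grid.** Rounding to $T$ changes each $\phi_l$ by at most $1/(2N)\le\Delta/2$. The mean of $\phi_l$ over $T$ is also at most $\Delta/2$ in absolute value. Therefore
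$$\|\widehat f-f\|\le2\kappa+4C_0R+k\Delta/2\le CR,\qquad\|\widehat\phi_l-\phi_l\|\le64\kappa+\Delta\le66\kappa.$$
This proves (b). ∎

### D.3 Proof of Corollary 1

Let $c\le1$ be the constant of Theorem 1(a), and take $C=2/c$. Put $x=L/k$, $Y=k/\kappa$ and $\beta=c/(2A)<1$. The hypotheses, Theorem 1(a) and (2.2) give
$$Y\ge\beta^{-(2s+2)},\qquad x\ge2\beta\log(1+z),\qquad z^{2s+1}=x^{s+1}Y.$$
If $z\le1$, then $x\ge\beta z$, so $x^s\ge\beta^{2s+1}Y>1$. This implies $z>1$, a contradiction.

Hence $z>1$, and so $x\ge\beta$. It follows that $z^{2s+1}\ge\beta^{s+1}Y\ge\sqrt Y$. Thus $x\ge2\beta\log z\ge\beta\log Y/(2s+1)$, which is the claim. ∎

## E Proof of Theorem 2

Put $w=2^{-1/(2s+1)}h$, so that $\kappa^2=2kLw^{2s+1}$. We must show that $\mathcal E(n,\kappa)/(kw^s)\to\Gamma_s$.

The hypotheses imply $w,z\to0$ and $k,n\to\infty$. Eventually $kh\ge1$, and the identities $\kappa=Lh^s/z=zkh^{s+1}$ give
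$$k^{-s}\le\kappa\le k,\qquad\text{with } k=n^{o(1)}. \tag{E.1}$$
We fix a small $\eta\in(0,1)$ and let $\eta\to0$ at the end. Implicit constants in this section may depend on $\eta$.

### E.1 The lower bound

Choose $b$ as in the definition of $\Gamma_s$, with $b(0)\ge\Gamma_s-\eta$. Use (D.1), where $\psi$ is now the periodic extension from $[-\frac12,\frac12]$ of
$$(1-\eta)\Big(w^sb(x/w)-w^{s+1}\int b\Big).$$
For small $w$, all shifts of $\pm\psi$ belong to $W$, and
$$\|G\|\ge(1-\eta)\,kw^s\,(\Gamma_s-\eta-o(1)).$$
At a fixed point, the summands of $G$ are independent and centered. They have size $O(w^s)$ and variance at most $(1-\eta)^2w^{2s+1}$. Bernstein's inequality gives
$$\mathbb P(|G(\mathbf x)|>\kappa)\le2\exp\Big(-\frac{\kappa^2}{2k(1-\eta)^2w^{2s+1}+O(w^s\kappa)}\Big)=2\exp\Big(-\frac L{(1-\eta)^2+O(z)}\Big).$$
This is eventually at most $1/(4n)$. Lemma 3 gives the lower bound.

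### E.2 A nearly optimal kernel

The following is a localized form of the duality between extremal bumps and optimal kernels; see [15].

**Lemma 4.** *There are $J\ge1$, $B>0$ and a bounded function $K$ supported on $[-J,J]$ such that $\|K\|_{L^2}+B\le\Gamma_s+\eta$ and*
$$\Big|\psi(0)-\int K\psi\Big|\le B\|\psi^{(s)}\|\qquad\text{for all }\psi\in C^s[-J,J]. \tag{E.2}$$

*Proof.* Let $\alpha=2s\Gamma_s/(2s+1)$ and $\beta=\Gamma_s/(2s+1)$. For compactly supported $\psi$, rescaling and the weighted AM–GM inequality give
$$|\psi(0)|\le\Gamma_s\|\psi\|_{L^2}^{\frac{2s}{2s+1}}\|\psi^{(s)}\|^{\frac1{2s+1}}\le\alpha\|\psi\|_{L^2}+\beta\|\psi^{(s)}\|.$$
Now let $\psi\in C^s[-J,J]$. Apply this inequality to $\chi(\cdot/J)\psi$, where $\chi$ is a fixed smooth cutoff supported in $(-1,1)$ with $0\le\chi\le1=\chi(0)$. By Leibniz's rule and (A.1), the $s$-th derivative of this product is bounded by
$$\|\psi^{(s)}\|+\frac CJ\big(\|\psi\|_{L^2}+\|\psi^{(s)}\|\big).$$
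For large $J$ we obtain
$$|\psi(0)|\le(\alpha+\eta/4)\|\psi\|_{L^2}+(\beta+\eta/4)\|\psi^{(s)}\|.$$
Apply the Hahn–Banach theorem to the subspace of pairs $(\psi,\psi^{(s)})$ in $L^2[-J,J]\times C[-J,J]$. It yields $K_0$ with $\|K_0\|_{L^2}\le\alpha+\eta/4$ that satisfies (E.2) with constant $\beta+\eta/4$.

It remains to make the kernel bounded. Choose a bounded $K_1$ close to $K_0$ in $L^2$. Set $K=K_1+\Pi(K_0-K_1)$, where $\Pi$ is the orthogonal projection onto polynomials of degree less than $s$. Then $K_0-K$ annihilates these polynomials and has arbitrarily small $L^2$ norm. By Taylor's theorem,
$$\Big|\int(K_0-K)\psi\Big|\le\|K_0-K\|_{L^2}\sqrt{2J}\,J^s\,\|\psi^{(s)}\|.$$
So $K_1$ can be chosen to increase each of the two constants by at most $\eta/4$. ∎

### E.3 The upper bound

**The design.** We oversample near the boundary, where one-sided kernels are needed. Let $K^+$ be the polynomial on $[0,1]$ that represents evaluation at $0$ on polynomials of degree less than $s$. By Taylor's theorem it satisfies (E.2) with some constant. After rescaling it to a shorter interval $[0,\gamma]$, we may assume that this constant is at most $B$. Let $K^-$ be its reflection.

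Choose $H\ge1$ with $\|K^+\|_{L^2}^2\le H\|K\|_{L^2}^2$. Let $\mu$ be the probability density on $[0,1]$ that is proportional to $H$ within distance $(J+1)w$ of the endpoints, and to $1$ elsewhere. Its normalizing constant is $1+O(w)$. Query $n$ independent points from the product density $\mu^{\otimes k}$, and let $\mathbf X$ have the same law.

By Proposition 4, it suffices to bound $\|g\|$ for all $g\in\mathcal F$ with $\max_i|g(\mathbf x_i)|\le\kappa$. Call such functions *consistent*. They satisfy $\|g\|\le\kappa+k\le2k$.

**Consistent functions are rarely large.** The class $W$ consists of bounded $1$-Lipschitz functions, so it has a uniform $\delta$-net of logarithmic size $O(1+1/\delta)$. By (E.1), the set $\{g\in\mathcal F:\|g\|\le2k\}$ therefore has an $\eta\kappa$-net of logarithmic size $n^{o(1)}$.

Suppose a member of this net exceeds $(1+\eta)\kappa$ in absolute value on a set of probability at least $n^{-1+\eta/2}$. The sample misses that set with probability at most $\exp(-n^{\eta/2})$. By a union bound, with probability tending to one, every consistent $g$ satisfies
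$$\mathbb P(\mathbf X\in\Omega_g)\le n^{-1+\eta/2},\qquad\text{where }\Omega_g=\{|g|>(1+2\eta)\kappa\}. \tag{E.3}$$

**Tilting toward a point.** For $a\in[Jw,1-Jw]$, set $K_a(x)=w^{-1}K((x-a)/w)$. For the other $a\in[0,1]$, use the inward-pointing kernel $K^\pm$ in place of $K$. In all cases $\int K_a=1$, and
$$\Big|\psi(a)-\int K_a\psi\Big|\le Bw^s\qquad\text{for }\psi\in W.$$
The function $q_a=K_a/\mu-1$ has mean zero under $\mu$. By the choice of $H$, uniformly in $a$,
$$\int q_a^2\,\mu\le(1+o(1))\frac{\|K\|_{L^2}^2}{w},\qquad\|q_a\|=O(1/w).$$

Fix $\mathbf a\in[0,1]^k$ and define
$$\rho=\frac{1-\eta}{\|K\|_{L^2}}\sqrt{\frac{2Lw}k},\qquad D_\pm=\prod_{l=1}^k\big(1\pm\rho\,q_{a_l}(X_l)\big).$$
We have $\rho\to0$ and $\rho\|q_a\|=O(z)\to0$. So $D_\pm$ are eventually positive, and they have mean one.

Let $g=\psi_0+\sum_l\psi_l$ be consistent. Write $\bar g=\mathbb E\,g(\mathbf X)$ and $\tilde g=\psi_0+\sum_l\int K_{a_l}\psi_l$. By independence,
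$$e_\pm:=\mathbb E[D_\pm\,g(\mathbf X)]=\bar g\pm\rho(\tilde g-\bar g).$$
Consequently $(1+\rho)e_+-(1-\rho)e_-=2\rho\tilde g$, which gives
$$|g(\mathbf a)|\le kBw^s+\frac{\max(|e_+|,|e_-|)}\rho. \tag{E.4}$$

**Bounding the tilted means.** Put $\theta=\eta/2$. As $y\to0$,
$$(1+y)^{1+\theta}=1+(1+\theta)y+(1+o(1))\frac{\theta(1+\theta)}2y^2.$$
Applying this to each factor of $D_\pm$ gives, uniformly in $\mathbf a$,
$$\mathbb E\,D_\pm^{1+\theta}\le\exp\big((1+o(1))\,\theta(1+\theta)(1-\eta)^2L\big).$$
By Hölder's inequality and (E.3),
$$\mathbb E\big[D_\pm\mathbf 1_{\Omega_g}(\mathbf X)\big]\le n^{\theta\left[(1-\eta)^2-\frac{1-\theta}{1+\theta}\right]+o(1)}.$$
The bracket is negative, because $(1-\theta)/(1+\theta)\ge1-\eta$. Since $\|g\|/\kappa\le 2k/\kappa=n^{o(1)}$, it follows that $|e_\pm|\le(1+2\eta+o(1))\kappa$.

Finally, $\kappa/\rho=kw^s\|K\|_{L^2}/(1-\eta)$. So (E.4) yields
$$\|g\|\le kw^s\Big(B+\frac{1+2\eta}{1-\eta}\|K\|_{L^2}+o(1)\Big)\le kw^s\Big(\frac{1+2\eta}{1-\eta}(\Gamma_s+\eta)+o(1)\Big).$$
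Letting $\eta\to0$ completes the proof. ∎

## F Proof of Theorem 3

In this section constants may depend on $s,k,r,t$. The maximum defining $\Lambda_r(k,t)$ exists because $t\ge r$.

**The lower bound.** Let $P$ attain this maximum, and write $P(j)=\sum_{i=0}^rp_i\binom ji$. Fix a smooth $b$, supported in $[-\frac12,\frac12]$, with $0\le b\le1=b(0)$. Let $w=C\kappa^{1/s}$, and let $b_w$ be the periodic extension of $b(\cdot/w)$ from $[-\frac12,\frac12]$. For independent uniform $a_l\in[0,1]$, set
$$G(\mathbf x)=\kappa\sum_{I\subseteq\{1,\dots,k\},\ |I|\le r}p_{|I|}\prod_{l\in I}b_w(x_l-a_l).$$
The derivatives of $G$ of orders $1,\dots,s$ are $O(\kappa w^{-s})$. Hence $\pm G\in\mathcal F_r$ when $C$ is large and $\kappa$ is small.

For fixed $\mathbf x$ and $\mathbf a$, we can write $G(\mathbf x)=\kappa\,\mathbb E\,P(\xi_1+\dots+\xi_k)$, where the $\xi_l$ are independent Bernoulli variables with means $b_w(x_l-a_l)$. It follows that $G(\mathbf a)=\kappa\Lambda_r(k,t)$. It also follows that $|G(\mathbf x)|\le\kappa$ whenever at most $t$ of these means are nonzero. Over the choice of $\mathbf a$, therefore,
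$$\mathbb P(|G(\mathbf x)|>\kappa)\le\binom k{t+1}w^{t+1}=o(1/n).$$
For $t=k$ this probability is zero. Lemma 3 gives $\mathcal E_r(n,\kappa)\ge\kappa\Lambda_r(k,t)$ for small $\kappa$.

**The upper bound.** Let $q$ be the largest integer with $\binom kt(q+1)^t\le n$. Then $q\kappa^{1/s}\to\infty$. Query all points of $\{0,1/q,\dots,1\}^k$ that have at most $t$ nonzero coordinates. By Proposition 4, it suffices to bound $\|g\|$ for $g\in\mathcal F_r$ with $|g|\le\kappa$ at these points.

First consider a univariate $\psi$ with $\|\psi^{(s)}\|\le1$ and $|\psi|\le M$ on $\{0,1/q,\dots,1\}$. By (A.2) with $\ell=\kappa^{1/s}$,
$$\|\psi\|\le M+\frac{\|\psi'\|}q\le M+\frac C{q\kappa^{1/s}}\big(\|\psi\|+\kappa\big).$$
So $\|\psi\|\le(1+o(1))M+o(\kappa)$. Apply this successively to each of $t$ free coordinates. We obtain $|g|\le(1+o(1))\kappa$ at every point of the cube with at most $t$ nonzero coordinates, uniformly in $g$.

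Now fix $\mathbf a\in[0,1]^k$. For $\boldsymbol\xi\in\{0,1\}^k$, the value $g(\xi_1a_1,\dots,\xi_ka_k)$ is a sum of terms that each depend on at most $r$ bits. It is therefore a multilinear polynomial in $\boldsymbol\xi$ of degree at most $r$.

Let $P_{\mathbf a}(j)$ be its average over all $\boldsymbol\xi$ with exactly $j$ ones. A monomial of degree $i$ has average $\binom ji/\binom ki$, so $P_{\mathbf a}$ is a polynomial in $j$ of degree at most $r$. We have shown that $|P_{\mathbf a}(j)|\le(1+o(1))\kappa$ for $j=0,\dots,t$. Hence
$$|g(\mathbf a)|=|P_{\mathbf a}(k)|\le(1+o(1))\,\kappa\,\Lambda_r(k,t),$$
uniformly in $g$ and $\mathbf a$. This proves (5.2).

For $r=1$, every admissible $P$ satisfies
$$P(k)=\frac ktP(t)-\Big(\frac kt-1\Big)P(0)\le\frac{2k}t-1,$$
with equality for $P(j)=2j/t-1$. ∎
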